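# Distribution-Free Detection of Structured Anomalies under Dependence: Split Rank Scans and the Exact Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scan tests calibrated by permutation or by ranks need no knowledge of the null distribution, but they can fail as soon as neighboring observations are dependent. We determine what a test can achieve when it must hold its level, in finite samples, under every stationary $m$-dependent field on $\mathbb Z^d$. Suppose the anomaly occupies a cube of side $k$ among $N$ sites, and each anomalous observation carries Kullback–Leibler information $D$. An oracle that knows the null distribution has detection boundary $k^dD=\log(N/k^d)$. We show that the distribution-free boundary is

$$(k^d-m^d)\,D=\log(N/k^d).$$

Above it, a simple rank test has power tending to one. Its calibration uses no moment assumption, no variance estimate and no knowledge of $k$. Between the two boundaries, the best power at level $\alpha$ converges to exactly $\min(1,e\alpha)$. The converse rests on a construction of finitely dependent fields that imitate anomalies wider than their range of dependence. We also treat general shapes, correlated Gaussian noise and mixing sequences. For example, under geometric mixing with time constant $\tau$, the shortest detectable interval has length $(\tau+1/D)\log N$ to first order.

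## 1 Introduction

A scan test looks for a region where the observations are unusually large, and its calibration depends on the null distribution. Arias-Castro, Castro, Tánczos and Wang (2018) asked how much power is lost when that distribution is unknown. For independent and identically distributed (IID) data from an exponential family, they showed that calibration by permutation loses nothing to first order, and that scanning the ranks loses little.

In genomics, imaging and surveillance, the dependence between nearby observations is also unknown. Consider the sequence $X_v=(W_v+W_{v+1})/\sqrt2$, with $W$ standard Gaussian white noise. It contains no anomaly. Yet a sum over a long interval has about twice the variance of the same sum after permutation, so the permutation scan finds anomalies in pure noise.

There are two familiar remedies.

- *Thinning.* If the dependence has range $m$, keep one observation in every $m+1$. This restores exact validity but discards most of the signal.
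- *Gaussian approximation.* Estimate the long-run variance and use Gaussian critical values. The level is then only asymptotic, and tail conditions are needed.

Dette, Eckle and Vetter (2020) and Khismatullina and Vogt (2020) follow the second route for windows of polynomial length. Köhne and Mies (2025) remove the minimal length under sub-Gaussian conditions, obtaining asymptotic validity at sufficiently small levels and the optimal rate. Bonnerjee, Karmakar and Michailidis (2026) study localization in dependent fields. Enikeeva, Munk, Pohlmann and Werner (2020) find the sharp constant for Gaussian noise when the covariance and the length of the anomaly are known, and ask whether it survives when they are not. Finite-sample validity under $m$-dependence has recently been obtained in single change-point problems (Hore and Ramdas, 2026; arXiv:2612.23958).

As far as we know, it has remained open which anomalies can be detected by a test that assumes only stationarity and a bound on the dependence. This paper gives the answer, with sharp constants.

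### 1.1 General setting

We observe a real-valued field $(X_v)$ on $\mathcal V=\{1,\dots,M\}^d$, and set $N=M^d$. Distances are in the supremum norm. A field on $\mathbb Z^d$ is *$m$-dependent* if $X_U$ and $X_{U'}$ are independent whenever $\operatorname{dist}(U,U')>m$. The null hypothesis is

$$\mathcal N_m=\{\text{laws of all stationary } m\text{-dependent fields on }\mathbb Z^d\}.$$

Thus $\mathcal N_0$ is the IID null. A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ under every law in $\mathcal N_m$. The anomalous set belongs to the class $\mathbb S_k$ of cubes of side $k$ in $\mathcal V$. We write

$$n=N/k^d,\qquad L=\log n.$$

### 1.2 Exponential models

We measure power in the benchmark used by Arias-Castro et al. (2018). Let $F$ be a nondegenerate distribution with finite variance. Let $G$ have density $f(x)\propto e^{\theta x}$ with respect to $F$, where $\theta>0$, and put $D=\mathbb E_G\log f$.

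Under $P_0$ the observations are IID with law $F$. Under $P_S$ they are independent, with law $G$ on $S$ and $F$ elsewhere. We assume

$$n\to\infty,\qquad \frac{k^dD}{L}\to t\in(0,\infty),\qquad k^d\operatorname{Var}_G(\log f)=o(L^2).\tag{1}$$

The last condition follows from the first two in the normal location model, where $\operatorname{Var}_G(\log f)=2D=\theta^2$. It also follows when $F$ is fixed and $\theta$ is bounded by a constant strictly inside the natural parameter range. Indeed, $\operatorname{Var}_G(\log f)=\theta^2\operatorname{Var}_\theta(X)$ and $D=\int_0^\theta u\operatorname{Var}_u(X)\,du$ are then of the same order.

The exponential form only serves to make plain sums equivalent to likelihood ratios. Any pair $G\ll F$ satisfying (1) is covered by summing $\log f(X_v)$ instead. Correlated benchmarks appear in Section 5.

For a null class $\mathcal N$, define the *optimal power*

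$$\Pi(\mathcal N)=\sup\Big\{\min_{S\in\mathbb S_k}\mathbb E_S\phi\ :\ \sup_{P\in\mathcal N}\mathbb E_P\phi\le\alpha\Big\}.$$

The tests $\phi$ in this supremum may depend on $F$, $G$ and $k$.

### 1.3 Splitting the window

Among $n$ well-separated windows, one must rank first, so a top rank alone is no evidence of an anomaly. We therefore cut each window into two pieces more than $m$ apart, and rank the two kinds of pieces separately. Under the null the two rankings are independent. A window that is near the top of both is evidence of an anomaly.

**Contribution 1:** *We define a split rank scan that has finite-sample level under all of $\mathcal N_m$, adapts to $k$, $F$ and $\theta$, and is asymptotically powerful above the boundary $(k^d-m^d)D=L$ (Theorem 1).*

The test is assembled from known ingredients: separated blocks (see Yu, 1994), data splitting (Cox, 1975), products of ranks (Breitling et al., 2004), and a scale-weighted Bonferroni correction over an approximating net (Walther, 2010; Walther and Perry, 2022).

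### 1.4 The price of dependence

The cut discards about $m^d$ observations from the window. This loss cannot be avoided.

**Contribution 2:** *We show that no valid test has a better boundary, and we find the limiting optimal power on both sides of it (Theorems 2 and 3). We derive the corresponding boundaries for mixing sequences and correlated Gaussian noise (Theorems 4 and 5).*

The converse is in the spirit of Bahadur and Savage (1956): the null class contains a law whose rare events resemble the alternative. The difficulty is that the anomaly may be much wider than $m$, while the field must be exactly independent beyond distance $m$.

Our construction specifies a finitely dependent random set by a formula and then checks positivity, as in Shearer (1985) and Aaronson et al. (1989). It also borrows the ideas of signed Lévy measures (Lindner, Pan and Sato, 2018), Matérn's hard-core thinning and Matheron's dead leaves model.

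### 1.5 Content and notation

Section 2 recalls the oracle boundary. Section 3 presents the test and Section 4 the converse. Section 5 contains generalizations and Section 6 a discussion. The remaining proofs are in Section 7.

Limits are as $N\to\infty$, with $d$ and $\alpha\in(0,1)$ fixed. All other parameters may depend on $N$. We write $Y_U=\sum_{v\in U}X_v$ and $I_U=\sum_{v\in U}\log f(X_v)$. A set such as $[0,k)^d$ means its lattice points.

## 2 When the null distribution is known

The result of this section is standard (Dümbgen and Spokoiny, 2001; Arias-Castro, Donoho and Huo, 2005; Arias-Castro, Candès and Durand, 2011). We include the argument because its steps are reused.

*Step 1: Tail estimates.* Let $|U|/k^d\to u>0$. If $U\subset S$, Chebyshev's inequality and (1) give $I_U=|U|D+o_P(L)$ under $P_S$. Markov's inequality gives $P_0(I_U\ge aL)\le n^{-a}$. Since $I_U$ is an increasing function of $Y_U$, for every fixed $a\in(0,tu)$ there is a threshold $y$ with

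$$P_0(Y_U\ge y)\le n^{-a},\qquad \inf_{S\supset U}P_S(Y_U\ge y)\to1.\tag{2}$$

*Step 2: Scanning a net.* Let $r=\lceil k/L\rceil$. The *net* consists of the cubes in $\mathcal V$ of the form $v+[0,k-r+1)^d$ with $v\in r\mathbb Z^d$. It has $O(nL^d)$ members, and every $S\in\mathbb S_k$ contains one.

If $t>1$, take $a\in(1,t)$ in (2). With probability tending to one, no net cube reaches $y$ under $P_0$. Under $P_S$, a net cube inside $S$ reaches $y$, and no net cube disjoint from $S$ does.

*Step 3: The lower bound.* If $t<1$, fix $a\in(t,1)$ and choose $\nu\asymp n$ disjoint cubes $S_i\in\mathbb S_k$. Conditioning $P_{S_i}$ on $\{I_{S_i}\le aL\}$ changes it by $o(1)$ in total variation. Under $P_0$, the resulting likelihood ratios are independent, have mean one, and are at most $2n^a$. Their average has variance at most $2n^a/\nu\to0$. Hence the average power of any test is at most its level plus $o(1)$.

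**Proposition 1.** *Under (1), $\Pi(\{P_0\})\to\alpha$ if $t<1$, and $\Pi(\{P_0\})\to1$ if $t>1$.*

## 3 Scanning the ranks of split windows

A *layout* consists of nonempty sets $U,U'$ and sites $v_1,\dots,v_\nu$ such that the $2\nu$ *pieces* $v_i+U$ and $v_i+U'$ lie in $\mathcal V$ at pairwise distance greater than $m$.

Let $R_i$ be the rank of $Y_{v_i+U}$ among these $\nu$ sums. The largest has rank 1, and ties are broken at random. Define $R_i'$ likewise from $U'$, and set

$$T=\min_{i\le\nu}R_iR_i',\qquad \mathfrak P=\frac{T(1+\log T)}{\nu}.$$

We combine layouts over the scales $\ell=2,\dots,\lfloor\log_2M\rfloor$. Let $r_\ell=\lceil M2^{-\ell}/\ell\rceil$. A layout at scale $\ell$ is indexed by positive multiples $c,w$ of $r_\ell$ with $c+m<w\le M2^{-\ell}$, and by an offset $o\in r_\ell\mathbb Z^d\cap[0,2w)^d$. Its two sets are

$$U=[0,c)^d,\qquad U'=[0,w)^d\setminus[0,c+m)^d.$$

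Its sites are all $v\in o+2w\mathbb Z^d$ whose *window* $v+[0,w)^d$ lies in $\mathcal V$. There are at most $2^d\ell^{d+2}$ layouts at scale $\ell$.

The **split rank scan** rejects if, for some $\ell$ and some layout at scale $\ell$,

$$\mathfrak P\le \frac{\alpha}{2^d\ell^{d+4}}.\tag{3}$$

It requires no simulation. With cumulative sums it runs in $O(N\operatorname{polylog}N)$ time.

For the power analysis we assume

$$m/k\to\mu\in[0,\infty),\ \text{ and either } k\to\infty, \text{ or } d=1 \text{ and } k,m \text{ are constants with } k\ge m+2.\tag{4}$$

**Theorem 1.** *For every $N$, the split rank scan has level $\alpha$ under $\mathcal N_m$. Under (1) and (4), if $t(1-\mu^d)>1$, its power tends to one uniformly over $S\in\mathbb S_k$.*

When $m=o(k)$, the test attains the oracle boundary, including the multiscale constant $\log(N/k^d)$. Because it ranks sums rather than single observations, it also avoids the efficiency factor incurred by the rank scan of Arias-Castro et al. (2018).

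## 4 Hiding an anomaly in the null

Define the *split volume* of a finite set $S$ by

$$\operatorname{vol}_m(S)=\max\big\{|U|+|U'|:\ U,U'\subset S\text{ nonempty},\ \operatorname{dist}(U,U')>m\big\},$$

with value $0$ if there is no such pair.

Call a nonempty $S\subset[0,k)^d$ *regular* if, for every integer $0\le r\le k$, at most $Crk^{d-1}$ sites lie within distance $r$ of both $S$ and its complement. Here $C$ does not depend on $N$. Cubes and dilates of a fixed convex body are regular.

For a stationary sequence, the *$\beta$-mixing coefficient at lag $u$* is the total variation distance between the joint law of $(X_v)_{v\le0}$ and $(X_v)_{v\ge u}$ and the product of their laws.

**Theorem 2.** *Assume (1), let $S$ be regular, and fix $\delta,\varepsilon\in(0,1)$. Suppose that $m\ge\lfloor\delta k\rfloor$ and*

$$\operatorname{vol}_{m-\lfloor\delta k\rfloor}(S)\,D\le(1-\varepsilon)L.\tag{5}$$

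*Then, for large $N$, there is $P_*\in\mathcal N_m$ such that, uniformly over all tests $\phi$,*

$$\mathbb E_*\phi\ \ge\ \frac1e\ \operatorname*{avg}_{v:\,v+S\subset\mathcal V}\mathbb E_{v+S}\,\phi-o(1).\tag{6}$$

*If $d=1$ and $m=O(k)$, the $\beta$-mixing coefficient of $P_*$ at lag 1 is $O(1/n)$.*

In words, if the oracle cannot detect the anomaly from any split version of it, then some $m$-dependent noise produces the whole anomaly on its own. For cubes this leads to the main result.

**Theorem 3.** *Under (1) and (4),*

$$\Pi(\mathcal N_m)\longrightarrow\begin{cases}\alpha&\text{if } t<1,\\ \min(1,e\alpha)&\text{if } t>1\text{ and } t(1-\mu^d)<1,\\ 1&\text{if } t(1-\mu^d)>1.\end{cases}$$

In the normal location model with $\mu<1$, the critical amplitude is therefore

$$\theta=\sqrt{\frac{2\log(N/k^d)}{k^d-m^d}}.$$

This price is paid even though the benchmark data are independent. A valid test cannot learn from the data that its protection was unnecessary.

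The constant $1/e$ is the largest probability that a Poisson variable equals one. The null can imitate the anomaly, but it cannot do so exactly once with higher limiting probability. A factor $e$ of the same origin separates the IID and exchangeability assumptions in conformal prediction (Vovk, 2025).

To prove Theorem 2, we plant anomalies at rate $1/N$ per site. This creates dependence at range $k$. We cancel the part beyond range $m$ by inclusion–exclusion, planting fragments of the anomaly at positive and negative rates. A negative rate is realized by suppressing fragments that the background would otherwise produce by chance. Condition (5) makes those chance fragments abundant, so the suppression is both possible and undetectable.

## 5 Generalizations

### 5.1 Mixing sequences

Let $d=1$, and let $\beta$ be a nonincreasing function tending to zero. Let $\mathcal N_\beta$ be the class of stationary sequences whose mixing coefficient at each lag $u\ge1$ is at most $\beta(u)$. In the split rank scan, replace $m$ at scale $\ell$ by

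$$m_\ell=\min\{j\ge0:\ 2^{\ell+2}\ell^6\beta(j+1)\le\alpha\}.$$

**Theorem 4.** *This test has level $\alpha$ under $\mathcal N_\beta$ for every $N$. Assume (1) and $k\to\infty$, and let $m\ge1$ be integers with $m/k\to\mu\in[0,\infty)$.*

1. *If $nL^6\beta(m+1)\to0$ and $t(1-\mu)>1$, its power tends to one uniformly over $\mathbb S_k$.*
2. *If $n\beta(m)\to\infty$ and $t(1-\mu)<1$, then $\limsup\Pi(\mathcal N_\beta)\le e\alpha$.*

**Example 1 (geometric mixing).** Let $\beta(u)=Ce^{-u/\tau}$, let $F,G$ be fixed, and let $k\sim c\log N$. Take $m\sim\tau'\log N$, with $\tau'$ slightly above or below $\tau$. The power tends to one if $c>\tau+1/D$. If $c<\tau+1/D$, no valid test has limiting worst-case power above $e\alpha$. The oracle needs only $c>1/D$.

**Example 2 (polynomial mixing).** Let $\beta(u)=u^{-a}$ and $k\asymp N^\gamma$, with $a>0$ and $0<\gamma<1$. If $\gamma>1/(1+a)$, the choice $m=\lceil k/L\rceil$ shows that the test attains the oracle boundary. If $\gamma<1/(1+a)$, the choice $m=k$ bounds the optimal power by $e\alpha+o(1)$ for every $t$. A polynomial minimal length is thus necessary over this class.

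### 5.2 Correlated Gaussian noise

Let $Z$ be a fixed centered stationary Gaussian field with absolutely summable covariances and $\sigma^2=\sum_v\operatorname{Cov}(Z_0,Z_v)>0$. Let $P_0$ be the law of $Z$, and $P_S$ the law of $Z+\theta\mathbb 1_S$ with $\theta>0$. Replace (1) by

$$n\to\infty,\qquad k\to\infty,\qquad \frac{k^d\theta^2}{2\sigma^2L}\to t\in(0,\infty).$$

**Theorem 5.** *Theorem 1 and part 1 of Theorem 4 hold in this model. Theorem 3 also holds if $k/L\to\infty$ and $Z$ is a finite moving average of white noise, with strictly positive spectral density and law in $\mathcal N_m$.*

Gaussian ARMA sequences are geometrically $\beta$-mixing (Mokkadem, 1988). For $k\gg\log N$, our test therefore attains the boundary $\theta=\sigma\sqrt{2\log(N/k)/k}$ of Enikeeva et al. (2020), given only a geometric bound on the mixing rate. It knows neither the covariance nor $k$, which answers their question for such noise.

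### 5.3 Other shapes

Theorem 2 applies to every regular shape. Its counterpart is the following.

**Proposition 2.** *Assume (1), and let $S$ be regular. Suppose $U,U'\subset S$ satisfy $\operatorname{dist}(U,U')>m$, $|U|/k^d\to u>0$ and $|U'|/k^d\to u'>0$. If $t(u+u')>1$, some test of level $\alpha$ under $\mathcal N_m$ has power tending to one uniformly over the translates of $S$ in $\mathcal V$.*

## 6 Discussion

For the oracle, an anomaly is worth its volume. For a test that must be valid under unknown dependence, it is worth its split volume. The two agree to first order once the anomaly is much wider than the range of dependence.

*Other statistics.* The level guarantee is unchanged if the sum over a piece is replaced by any fixed real function of the observations in it. Censored sums, local autocorrelations and scores of vector-valued data are all allowed. Lemma 1 below gives their power under any stationary noise.

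*What remains open.* The power results are first-order and exclude the boundaries themselves. We have not studied finite-sample power numerically. For $\mu>0$, the converse is proved for independent and Gaussian moving average benchmarks, not for noise whose own correlation length is comparable to $k$. We also do not know whether the boundary changes when the null is restricted to functions of $m+1$ consecutive IID variables.

## 7 Proofs

### 7.1 Proof of Theorem 1

*Level.* Fix a layout and $P\in\mathcal N_m$. Each piece is at distance greater than $m$ from the union of the others, so the pieces are mutually independent. By stationarity, $(R_i)$ and $(R_i')$ are independent uniform permutations.

For $x\ge1$, at most $x(1+\log x)$ pairs of positive integers have product at most $x$. A union bound over $i$ gives

$$P(T\le x)\le \frac{x(1+\log x)}{\nu}.$$

Hence $P(\mathfrak P\le z)\le z$ for all $z\ge0$. By (3), the level is at most $\alpha\sum_{\ell\ge2}\ell^{-2}<\alpha$.

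*Power.* We use the following lemma, which needs no independence.

**Lemma 1.** *Let $P_0$ be stationary, and let $P$ have the same marginal as $P_0$ outside $S$. Consider a layout with $\nu\asymp n\to\infty$ whose pieces with $i\ge2$ do not meet $S$. Suppose that, for fixed $a,a'\in(0,1]$ and some thresholds $y,y'$,*

$$P_0(Y_U\ge y)\le n^{-a},\qquad P_0(Y_{U'}\ge y')\le n^{-a'},\qquad P(Y_{v_1+U}\ge y,\ Y_{v_1+U'}\ge y')\to1.$$

*Then $\mathfrak P=O_P(Ln^{1-a-a'})$.*

*Proof.* On the event $\{Y_{v_1+U}\ge y\}$ we have $R_1\le1+\#\{i\ge2:Y_{v_i+U}\ge y\}$. The count has mean at most $\nu n^{-a}$, so $R_1=O_P(n^{1-a})$. Likewise $R_1'=O_P(n^{1-a'})$. The claim follows from $T\le R_1R_1'$ and $\log T=O(L)$. ∎

Let $S\in\mathbb S_k$, and choose $\ell$ with $M2^{-\ell-1}<k\le M2^{-\ell}$. Then $\ell\asymp L$ and $r_\ell-1<2k/\ell$.

Let $w$ be the largest multiple of $r_\ell$ not exceeding $k-r_\ell+1$. Then $w/k\to1$, and $S$ contains a cube $v_1+[0,w)^d$ with $v_1\in r_\ell\mathbb Z^d$. Choose the offset for which this cube is a window. The other windows are at distance greater than $w\ge k-w$ from it, so they miss $S$. Also $\nu\asymp n$.

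Suppose $k\to\infty$. Fix $\delta>0$ so small that $u=\delta^d$ and $u'=1-(\mu+\delta)^d$ satisfy $u'>0$ and $t(u+u')>1$. Let $c$ be the smallest multiple of $r_\ell$ that is at least $\delta k$. Then $c+m<w$ eventually, $|U|/k^d\to u$, and $|U'|/k^d\to u'$.

If instead $d=1$ and $k,m$ are constant, then eventually $r_\ell=1$ and $w=k$. Take $c=1$, so that $u=1/k$ and $u'=(k-m-1)/k$ are positive with sum $1-\mu$.

In both cases we can fix $a,a'\in(0,1]$ with $a<tu$, $a'<tu'$ and $a+a'>1$. By (2) and Lemma 1, $\mathfrak P$ is polynomially small in $n$, in probability. The threshold in (3) is of order $L^{-d-4}$, so the test rejects with probability tending to one. All bounds are uniform in $S$. ∎

### 7.2 Proof of Theorem 2

Implicit constants do not depend on $N$, which is taken large. Set

$$h=\lceil\delta k/4\rceil,\qquad s=\lfloor k/L^2\rfloor,\qquad K=\lceil\sqrt L\rceil,\qquad b=Ks,\qquad p=L^{-2d-1}.$$

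Since $h-1<\delta k/4$ and $b=O(kL^{-3/2})$,

$$3(h-1)+6b\le\lfloor\delta k\rfloor\le m.\tag{7}$$

**Step 1: Cells and inclusion–exclusion.** The grid $h\mathbb Z^d$ cuts $S$ into nonempty cells $S_j=S\cap(x_j+[0,h)^d)$, for $j\in[J]=\{1,\dots,J\}$. Their number $J$ is bounded. Make $[J]$ a graph by joining $i$ and $j$ when

$$|x_i-x_j|\le m-2(h-1)-2b.$$

Call a nonempty $B\subset[J]$ *light* if it is contained in a set that induces a disconnected subgraph. The cells of such a set form two groups at distance greater than $m-3(h-1)-2b$. By (5) and (7),

$$\sum_{j\in B}|S_j|D\le(1-\varepsilon)L\qquad\text{for every light }B.\tag{8}$$

Write $z^B=\prod_{j\in B}z_j$, and define the polynomial

$$\Psi(z)=\sum_{A\ne\emptyset\text{ connected}}\ \prod_{j\in A}(z_j-1).$$

The same sum over all nonempty $A$ equals $z^{[J]}-1$. For each disconnected $A$, we have $\prod_{j\in A}(z_j-1)=\sum_{B\subset A}(-1)^{|A\setminus B|}(z^B-1)$. Subtracting these terms gives

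$$\Psi(z)=(z^{[J]}-1)+\sum_{B\text{ light}}c_B(z^B-1),\qquad \sum_B|c_B|\le3^J.\tag{9}$$

**Step 2: Anomalous cells inside the null law.** Let $\tilde G_j$ be the product law $G^{S_j}$ conditioned on the event $\{I_{S_j}\le|S_j|D+\varepsilon L/(2J)\}$. By (1) this event has probability $1-o(1)$, so $\tilde G_j$ is within $o(1)$ of $G^{S_j}$ in total variation. Put

$$q_j=\tfrac12\exp\{-|S_j|D-\varepsilon L/(2J)\}.$$

The density of $\tilde G_j$ with respect to $F^{S_j}$ is at most $1/q_j$. Hence there is a probability law $\tilde F_j$ with

$$F^{S_j}=q_j\tilde G_j+(1-q_j)\tilde F_j.\tag{10}$$

**Step 3: Labels.** We round positions to a stationary random grid. This keeps the number of distinct overlapping fragments polynomial in $L$.

Let $(\xi_v)_{v\in\mathbb Z^d}$ be IID uniform variables. Let $\Gamma$ be the set of sites $v$ at which $\xi$ attains its maximum over the ball of radius $s$ around $v$. Distinct points of $\Gamma$ are more than $s$ apart.

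Let $\rho(v)$ be the point of $\Gamma$ nearest to $v$, with ties broken lexicographically, provided it is within distance $b$. Otherwise $\rho(v)$ is undefined. If the maximum of $\xi$ over the ball of radius $b+s$ around $v$ falls within distance $b$ of $v$, then $\rho(v)$ is defined. This has probability at least $(K/(K+1))^d\to1$.

A *label* is a pair $(\gamma,j)\in\Gamma\times[J]$, and its *region* is $\gamma-x_j+S_j$. Whenever $\rho(v+x_j)$ is defined, put

$$\lambda(v,j)=(\rho(v+x_j),j).$$

The region of $\lambda(v,j)$ is $v+S_j$ shifted by at most $b$, so it lies in $v+[-k,2k)^d$. Let $E(v,B)$ be the set of those $\lambda(v,j)$, $j\in B$, that are defined.

For a finite set $H$ of labels, let $z_j(v,H)=0$ if $\lambda(v,j)$ is defined and belongs to $H$. Let $z_j(v,H)=1$ otherwise.

**Step 4: A random set with signed rates.** Conditionally on $\xi$, we construct a random set $\Xi$ of labels such that, for every finite $H$,

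$$\mathbb P(\Xi\cap H=\emptyset\mid\xi)=\prod_{(\gamma,j)\in H}(1-pq_j)\cdot\exp\Big\{\frac1N\sum_{v\in\mathbb Z^d}\Psi(z(v,H))\Big\}.\tag{11}$$

Only finitely many terms of the sum are nonzero.

A *pattern* is a nonempty set of the form $E(v,B)$ with $B$ light. Its signed rate is

$$\omega_E=\frac1N\sum_{(v,B):\ B\text{ light},\ E(v,B)=E}c_B.$$

If $(\gamma,j)\in E(v,B)$, then $v$ is within distance $b$ of $\gamma-x_j$. Therefore

$$|\omega_E|\le3^J(2b+1)^d/N=O(1/n).\tag{12}$$

Any other label $(\gamma',i)$ of that pattern has $\gamma'$ within distance $2b$ of $\gamma-x_j+x_i$. A ball of radius $2b$ contains at most $(4K)^d$ points of $\Gamma$. So each label belongs to at most

$$\Delta=(1+(4K)^d)^J=L^{O(1)}$$

patterns.

Define $\eta_j$ by $(1-\eta_j)^\Delta=1-pq_j$, so that $\eta_j\ge pq_j/\Delta$. Let $Q_E^0$ be the law of the random subset of $E$ that includes each $(\gamma,j)\in E$ independently with probability $\eta_j$. Let $\pi_E$ be the probability that this subset is all of $E$. By (8),

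$$\pi_E\ge\Big(\frac p{2\Delta}\Big)^Je^{-(1-\varepsilon/2)L}=n^{-1+\varepsilon/2-o(1)}.$$

Together with (12), this gives, uniformly in $\xi$,

$$\sup_E|\omega_E|/\pi_E\to0.\tag{13}$$

Now set

$$Q_E=e^{-\omega_E}Q_E^0+(1-e^{-\omega_E})\,\delta_E,$$

where $\delta_E$ is the point mass at the full set $E$. By (13), $Q_E$ is a probability law even when $\omega_E<0$. If $H$ meets $E$, the probability of avoiding $H$ under $Q_E$ is $e^{-\omega_E}$ times that under $Q_E^0$. Also,

$$\chi^2(Q_E\,\|\,Q_E^0)\le4\omega_E^2/\pi_E,\qquad \operatorname{TV}(Q_E,Q_E^0)\le2|\omega_E|.\tag{14}$$

Let $\Xi$ be the union of the following independent sets:

- one sample from $Q_E$ for each pattern $E$;
- each singleton $\{(\gamma,j)\}$, included with probability $1-(1-\eta_j)^{\Delta-\Delta'}$, where $\Delta'$ is the number of patterns containing that label;
- the set $E(v,[J])$ for each *seed* $v$, where sites are seeds independently with probability $1-e^{-1/N}$.

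Multiply the avoidance probabilities of these sets. Since $z(v,H)^B-1=-\mathbb 1\{E(v,B)\cap H\ne\emptyset\}$, identity (9) gives (11).

**Step 5: The field.** Labels in $\Xi$ are *hot*. Each other label $(\gamma,j)$ is independently declared *cold* with probability $p(1-q_j)/(1-pq_j)$. Hot and cold labels are *active*.

Each active label independently draws a patch of values on its region, from $\tilde G_j$ if hot and from $\tilde F_j$ if cold. Let $X_v$ be the value at $v$ of the lexicographically first active label whose region contains $v$. If there is none, let $X_v$ be an independent draw from $F$.

Let $P_*$ be the law of $X$. Every step commutes with translations, so $P_*$ is stationary.

We record one consequence of (10). Call a label *neutral* if, given $\xi$, it is hot with probability $pq_j$ independently of all other labels. Given that a neutral label is active, it is hot with probability $q_j$, so its patch is IID with law $F$. Therefore:

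> (★) Given $\xi$ and the set of active labels, the sites that take their value from a neutral label or from no label carry IID values with law $F$, independent of the values at all other sites.

**Step 6: Exact $m$-dependence.** It suffices to consider finite $U,U'$ at distance greater than $m$. Let $\Lambda$ and $\Lambda'$ be the sets of labels whose regions meet $U$ and $U'$, respectively. Their locations $\gamma$ are within distance $h-1$ of $U$ and $U'$. In particular, $\Lambda$ and $\Lambda'$ are disjoint.

Take $H\subset\Lambda$ and $H'\subset\Lambda'$. If $\lambda(v,i)\in H$ and $\lambda(v,j)\in H'$, then $|x_i-x_j|>m-2(h-1)-2b$. So $i$ and $j$ are not adjacent.

By definition, $\Psi(z(v,H\cup H'))$ is the sum of $(-1)^{|A|}$ over the nonempty connected sets $A$ with $\lambda(v,j)\in H\cup H'$ for all $j\in A$. By connectedness, the labels of each such $A$ lie entirely in $H$ or entirely in $H'$. Thus

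$$\Psi(z(v,H\cup H'))=\Psi(z(v,H))+\Psi(z(v,H')).$$

Hence (11) factorizes. Avoidance probabilities determine the law of a finite random set, so $\Xi\cap\Lambda$ and $\Xi\cap\Lambda'$ are independent given $\xi$. Then so are $X_U$ and $X_{U'}$.

It remains to remove the conditioning. By (11), the conditional law of $X_U$ depends only on $\Lambda$ and on the sets $\rho^{-1}(\gamma)$ for $(\gamma,j)\in\Lambda$. These are determined by $\xi$ within distance $h-1+2b+s$ of $U$. The same holds for $U'$. By (7) and $s\le b$, the two neighborhoods are disjoint.

The two conditional laws are therefore independent random measures, and $X_U$ and $X_{U'}$ are independent. This proves $P_*\in\mathcal N_m$.

**Step 7: Comparison with the alternative.** Let $\mathcal V^+$ be the set of sites within distance $2k$ of $\mathcal V$, so that $|\mathcal V^+|=(1+o(1))N$. Seeds outside $\mathcal V^+$ do not affect $X_{\mathcal V}$, and we discard them.

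Call a pattern relevant if one of its regions meets $\mathcal V$. Relevant patterns arise only from $v\in\mathcal V^+$, so their rates satisfy $\sum|\omega_E|\le3^J|\mathcal V^+|/N=O(1)$. By (13) and (14),

$$\prod_{E\text{ relevant}}\big(1+\chi^2(Q_E\,\|\,Q_E^0)\big)\to1$$

uniformly in $\xi$. Replacing every $Q_E$ by $Q_E^0$ therefore changes the law of $X_{\mathcal V}$ by $o(1)$ in total variation. After this replacement, and given the seeds, every label not made hot by a seed is neutral.

Fix $v$ with $v+S\subset\mathcal V$. It is the only seed with probability

$$(1-e^{-1/N})\,e^{-(|\mathcal V^+|-1)/N}=\frac{1+o(1)}{eN}.\tag{15}$$

Condition on this event. With probability $1-o(1)$, all $J$ labels $\lambda(v,j)$ are defined. Since $s+1>k/L^2$, only $O(L^{2d})$ other labels have a region meeting $v+[-k,2k)^d$. Each is active with probability $p=L^{-2d-1}$, so with probability $1-o(1)$ none is.

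On these events, replace the laws $\tilde G_j$ of the $J$ seeded patches by $G^{S_j}$, at a further cost of $o(1)$. By (★), the field then has independent coordinates, with law $G$ on the union $\tilde S$ of the $J$ seeded regions and law $F$ elsewhere.

Each cell was shifted by at most $b$, so regularity gives $|\tilde S\,\triangle\,(v+S)|=O(bk^{d-1})$. Squared Hellinger distance is subadditive over products, is at most $D$ between $F$ and $G$, and bounds squared total variation. Hence

$$\operatorname{TV}(P_{\tilde S},P_{v+S})^2=O(bk^{d-1}D)=O(L^{-1/2}).$$

So, given that $v$ is the only seed, the law of $X_{\mathcal V}$ is within $o(1)$ of $P_{v+S}$, uniformly in $v$. There are $(1-o(1))N$ admissible sites $v$, and the corresponding events are disjoint. Summing with the weights (15) proves (6).

**Step 8: The mixing coefficient.** Let $d=1$, $m=O(k)$ and $W=[-m,m]$. Remove the seeds within distance $2k$ of $W$. Replace $Q_E$ by $Q_E^0$ for every pattern that has a region meeting $W$. By (14), these changes alter the law of the whole field by $O(k/N)=O(1/n)$ in total variation.

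All labels whose regions meet $W$ are now neutral. By (★), in the modified field $X_W$ has law $F^W$ and is independent of $X_{W^c}$. Hence $P_*$ is within $O(1/n)$ of the product of $F^W$ and the $P_*$-law of $X_{W^c}$.

Under that product, $(X_v)_{v\le0}$ and $(X_v)_{v\ge1}$ are independent, by Step 6. A joint law within distance $x$ of some product law is within $3x$ of the product of its own marginals. The coefficient at lag 1 is therefore $O(1/n)$. ∎

### 7.3 Proof of Theorem 3

The first case follows from Proposition 1, because $P_0\in\mathcal N_m$ and the trivial test has power $\alpha$. The third case is Theorem 1. Assume now that $t>1$ and $t(1-\mu^d)<1$, so that $\mu>0$.

**Lemma 2.** *For all integers $m\ge0$ and $k\ge1$, $\operatorname{vol}_m([0,k)^d)\le(k^d-m^d)_+$.*

*Proof.* The cases $m=0$ and $m\ge k$ are immediate. Otherwise, let $U,U'$ be nonempty subsets of the cube at distance greater than $m$. Consider the subcubes of side $m$, and join two of them when they differ by a unit shift along an axis. This graph is connected.

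Some subcubes meet $U$ and some meet $U'$, but none meets both. Two adjacent subcubes have a union of diameter $m$, so one cannot meet $U$ while the other meets $U'$. Hence some subcube meets neither. ∎

*Upper bound.* Fix $0<\delta<\min(\mu,1)$ with $t(1-(\mu-\delta)^d)<1$. By Lemma 2, condition (5) holds for some $\varepsilon>0$. Since $\mathbb E_*\phi\le\alpha$ for every valid test, (6) gives $\Pi(\mathcal N_m)\le e\alpha+o(1)$.

*Attainment.* Take the net, its spacing $r$ and the threshold $y$ from Step 2 of Section 2. Choose a multiple $g$ of $r$ with $k\ll g\ll M$, and draw $o$ uniformly from $\{0,r,\dots,g-r\}$. Form the slabs

$$\{v\in\mathcal V:\ o+ig<v^{(1)}\le o+(i+1)g-m\},\qquad i\in\mathbb Z,$$

where $v^{(1)}$ is the first coordinate. Flag a slab if it contains a net cube whose sum is at least $y$.

Fix $o$ and $P\in\mathcal N_m$. The flags are independent. There are $\nu\ge M/g-2$ complete slabs, and by stationarity they have a common flag probability $x$. At most two slabs are truncated, and each is flagged with probability at most $x$. Thus

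$$P(\text{exactly one flag})\le(\nu+2)x(1-x)^{\nu-1}\le\Big(1+\frac2\nu\Big)\Big(1-\frac1\nu\Big)^{\nu-1}.$$

Let $\zeta_N$ be the largest value of the right side over $o$, so that $\zeta_N\to1/e$. If there is exactly one flag, reject with probability $\min(1,\alpha/\zeta_N)$. Otherwise accept. This test has level $\alpha$.

With probability $1-O(k/g)$, all sites of $\mathcal V$ within distance $k$ of $S$ lie in one slab. By Step 2 of Section 2, under $P_S$ that slab is then the only flagged one, with probability tending to one. The power tends to $\min(1,e\alpha)$. ∎

### 7.4 Proof of Theorem 4

*Level.* The pieces of a layout at scale $\ell$ are $2\nu$ intervals, with successive ones at distance greater than $m_\ell$. Detaching them one at a time shows that their joint law is within $2\nu\beta(m_\ell+1)$ of the product of their laws.

The windows are disjoint and $w\ge2r_\ell$, so $2\nu\le N/r_\ell\le\ell2^\ell$. There are at most $2\ell^3$ layouts at scale $\ell$. The extra rejection probability at this scale is therefore at most

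$$2^{\ell+1}\ell^4\beta(m_\ell+1)\le\frac{\alpha}{2\ell^2}.$$

The level is at most $\frac32\alpha\sum_{\ell\ge2}\ell^{-2}<\alpha$.

*Part 1.* At the scale used in Section 7.1, we have $2^\ell\asymp n$ and $\ell\asymp L$. So $m_\ell\le m$ eventually. Along any subsequence on which $m_\ell/k$ converges, the limit is at most $\mu$, and the power argument of Section 7.1 applies.

*Part 2.* If $\mu=0$, then $t<1$ and Proposition 1 applies. If $\mu>0$, Lemma 2 gives (5) for small $\delta$, and Theorem 2 provides $P_*$. Its mixing coefficients vanish at lags greater than $m$. At each lag $u\le m$ they are $O(1/n)$, which is eventually at most $\beta(m)\le\beta(u)$. Hence $P_*\in\mathcal N_\beta$, and (6) gives the claim. ∎

### 7.5 Proof of Theorem 5

Let $U$ be a cube, or a difference of two cubes, of side at most $k$, with $|U|/k^d\to u>0$. Summability of the covariances gives $\operatorname{Var}(Y_U)\sim\sigma^2|U|$. If $U\subset S$, the standardized mean of $Y_U$ under $P_S$ is $(1+o(1))\sqrt{2tuL}$. So (2) holds with $y=\sqrt{2aL\operatorname{Var}(Y_U)}$.

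Our power arguments, including the attainment of $e\alpha$, used only (2), the stationarity of $P_0$, and the agreement of $P_S$ with $P_0$ outside $S$. They therefore carry over.

For the converse statements, write $Z=\kappa*W$. Here $W$ is standard Gaussian white noise, $\kappa$ is supported in a ball of fixed radius $r_0$, and we may take $\sum_v\kappa_v=\sigma$. Apply Step 3 of Section 2 or Theorem 2 on the $r_0$-neighborhood of $\mathcal V$, with $F$ standard normal, $G$ its shift by $\theta/\sigma$, and range $m-2r_0$. In the case where Theorem 2 is needed, $\mu>0$ and so $m\to\infty$.

Convolution with $\kappa$ maps white noise to $P_0$, and maps $\mathcal N_{m-2r_0}$ into $\mathcal N_m$. It maps the independent alternative on $S$ to the law of $Z+(\theta/\sigma)\,\kappa*\mathbb 1_S$.

This mean differs from $\theta\mathbb 1_S$ by a vector of squared norm $O(\theta^2k^{d-1})=O(L/k)\to0$. The covariance matrices of $Z$ have eigenvalues bounded away from zero, so the two alternatives are within $o(1)$ in total variation.

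Both converse bounds concern average power, and the cubes not contained in $\mathcal V$ form a vanishing fraction of those averaged over. The bounds therefore transfer. ∎

### 7.6 Proof of Proposition 2

Let $r=\lceil k/L\rceil$. Delete from $U$ and $U'$ the sites within distance $r-1$ of the complement of $S$. By regularity, this removes $o(k^d)$ sites.

Choose a multiple $g$ of $r$ in $[3k,4k]$. For each $o\in r\mathbb Z^d\cap[0,g)^d$, take the sites of $o+g\mathbb Z^d$ whose pieces lie in $\mathcal V$. Since necessarily $m<k$, this defines $O(L^d)$ layouts, each with $\nu\asymp n$. Combine their values $\mathfrak P$ by Bonferroni's rule. The resulting test has level $\alpha$.

For any translate $v+S\subset\mathcal V$, some $v_1\in r\mathbb Z^d$ is within distance $r-1$ of $v$. Its two pieces lie inside $v+S$, and the other pieces of its layout miss $v+S$. Now (2) and Lemma 1 conclude the proof as in Section 7.1. ∎
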